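# Measurements versus Iterations in Dynamic Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic orthogonal matching pursuit (DOMP) selects in each iteration up to $k$ indices whose correlation with the residual is at least $\gamma$ times the largest one. In experiments it reconstructs $k$-sparse data in far fewer than $k$ iterations. We ask how many measurements are needed for this speed-up to hold for all $k$-sparse data. For an $m\times n$ Gaussian matrix with $n\ge k^2$ and $m\gtrsim k\log n$, halving the error takes on the order of $k\sqrt{(\log n)/m}$ iterations, up to an additive $O(\log k)$. At the usual sampling rate $m\asymp k\log n$, the count is therefore $\Theta(\sqrt k)$. We also prove a lower bound for *every* matrix with a small restricted isometry constant and $n\ge m^2$: halving the error in $N$ iterations requires $m\gtrsim k^2/(N^4\log^2 n)$. Hence, for polynomially large $n$, a logarithmic iteration count costs $k^{2-o(1)}$ measurements, however such a matrix is designed. The lower bounds also hold for enhanced DOMP and for stagewise weak orthogonal matching pursuit.

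## I. Introduction

A basic task in compressed sensing is to reconstruct a vector $x\in\mathbb R^n$ with at most $k$ nonzero entries from $m\ll n$ measurements $y=Ax$. A greedy method spends two resources on this task: measurements and iterations. Orthogonal matching pursuit (OMP) selects one index per iteration. The DOMP algorithm of Zhao and Luo [1] lets the data decide how many indices to select. In their experiments, which use Gaussian matrices and independent random data, its iteration count grows very slowly with $k$. This suggests the following question.

*How many measurements does it take, with a Gaussian matrix or with the best matrix one can design, for DOMP to be fast on every $k$-sparse vector?*

### A. Notation

The columns of $A$ are $a_1,\dots,a_n$, and $\|\cdot\|$ denotes the Euclidean or spectral norm. For an index set $S$, let $P_S$ be the orthogonal projector onto $\operatorname{span}\{a_i:i\in S\}$, and put $a^S=a-P_Sa$. We write $S+j$ for $S\cup\{j\}$. The set $L_k(r)$ indexes the $k$ largest magnitudes of $r$.

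The parameter $\gamma\in(0,1)$ is fixed. The letters $c,C$ denote positive constants that depend only on $\gamma$ and may change from line to line. A *Gaussian matrix* has independent centered normal entries of variance $1/m$.

### B. The DOMP algorithm

**DOMP** [1]. Start from $x^{(0)}=0$ and $S^{(0)}=\emptyset$. While $r^{(p)}=A^T(y-Ax^{(p)})$ is nonzero, set

$$\Theta^{(p)}=\{i\in L_k(r^{(p)}):|r^{(p)}_i|\ge\gamma\|r^{(p)}\|_\infty\},\qquad S^{(p+1)}=S^{(p)}\cup\Theta^{(p)},$$

$$x^{(p+1)}=\arg\min\{\|y-Az\|:\operatorname{supp}(z)\subseteq S^{(p+1)}\}.$$

After termination the iterates are held constant. Note that $Ax^{(p)}=P_{S^{(p)}}y$, so $r^{(p)}$ vanishes on $S^{(p)}$.

Without the restriction to $L_k$, this is the stagewise weak OMP (SWOMP) of Blumensath and Davies [2]. The enhanced algorithm EDOMP of [1] coincides with DOMP until more than $k$ indices have been selected.

**Definition 1.1.** For $0<\varepsilon<1$, let $I_\varepsilon(A)$ be the least $p$ such that $\|x-x^{(p)}\|\le\varepsilon\|x\|$ for every $k$-sparse $x$, when DOMP is applied to $y=Ax$.

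We always have $I_\varepsilon(A)\ge1$.

### C. Existing results

The restricted isometry constant $\delta_q$ is the least $\delta$ such that $(1-\delta)\|z\|^2\le\|Az\|^2\le(1+\delta)\|z\|^2$ for all $q$-sparse $z$ [3].

The error bound in [1] assumes an isometry constant of order $1/(\gamma\sqrt k)$. It contains a factor $\beta^p(\varrho/\beta)^k$ with $\beta<1\le\varrho$, so it gives no reduction for $p\le k$. Hernández and Vera [4] proved that SWOMP succeeds within $k$ iterations if $\sqrt k\,\delta_{k+1}<\gamma(1-\delta_k)$. Under isometry bounds independent of $k$, $O(k)$ iterations suffice for OMP and weak OMP [5]–[7] and for generalized OMP [8]. None of these results gives $o(k)$ iterations.

Liu and Temlyakov [9] obtained a speed-up for incoherent dictionaries when the number of indices per iteration is prescribed. In DOMP this number depends on the data and may equal one. Subspace pursuit [10] and CoSaMP [11] reduce the error by a constant factor in every iteration with $O(k\log n)$ Gaussian measurements.

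On the negative side, Rauhut [12] showed that data chosen after a random matrix can mislead the first selection of OMP. Our lower bounds also choose the data after the matrix, but they must control a long run of the algorithm.

### D. Contribution of the paper

Theorem 3.1 determines the order of $I_\varepsilon(A)$ for Gaussian matrices, up to an additive logarithm. Theorem 4.1 bounds it from below for every sufficiently wide matrix with a small isometry constant.

Both lower bounds use the same mechanism. One large correlation, belonging to a *leader*, sets the threshold and holds back all correlations just below it. Selecting roughly $\sqrt m$ suitable columns, the *followers*, raises the correlation of another column enough to make it the next leader. The threshold then need not fall, and $k$ columns can last for roughly $k/\sqrt m$ iterations. The difficulty is to find such a chain inside a given matrix so that no index crosses the threshold early.

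Section II gives the common tools. Section III treats Gaussian matrices, and Section IV treats arbitrary matrices.

## II. Prescribed runs of the algorithm

We begin with standard properties of projected columns (cf. [13]).

**Lemma 2.1.** Suppose that $\delta_q\le\delta$, where $0<\delta<1$. Let $S,J$ be disjoint with $|S|+|J|\le q$.

(i) The Gram matrix $G$ of $\{a_i^S:i\in J\}$ has its eigenvalues in $[1-\delta,1+\delta]$.

(ii) For $y\in\mathbb R^m$ and $u=(\langle a_i,y-P_Sy\rangle)_{i\in J}$,

$$\frac{\|u\|^2}{1+\delta}\le\|P_{S\cup J}y-P_Sy\|^2\le\frac{\|u\|^2}{1-\delta}.$$

(iii) If $q=3k$, $|S|\le k$ and $i\notin S$, then the numbers $g_b=\langle a_i,a_b^S\rangle$, $b\ne i$, satisfy

$$|g_b|\le\delta,\qquad\sum_{b:\,|g_b|>\delta/\sqrt k}g_b^2\le\delta^2.$$

*Proof.* Let $z$ be supported in $J$. The vector $\sum z_ia_i^S$ is a projection of $Az$. It also equals $Az'$ for some $z'$ supported in $S\cup J$ that agrees with $z$ on $J$. This gives (i). The middle term in (ii) is $u^TG^{-1}u$.

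In (iii), $g_b=0$ for $b\in S$, and otherwise $g_b$ is an off-diagonal entry of a Gram matrix as in (i). Thus any set of at most $k$ of these numbers has sum of squares at most $\delta^2$. Fewer than $k$ of them can therefore exceed $\delta/\sqrt k$ in magnitude, and (iii) follows. $\square$

**Lemma 2.2.** Let $\delta_k\le1/5$, and let $y=Ax\ne0$ with $\operatorname{supp}(x)\subseteq T$ and $|T|\le k$. Let $\emptyset=S_0\subset\dots\subset S_N\subseteq T$ and $Y_p=P_{S_p}y$. Suppose that for each $p<N$ there is $\theta_p>0$ such that

- (a) $\theta_p\le|\langle a_i,y-Y_p\rangle|\le\theta_p/\gamma$ for $i\in S_{p+1}\setminus S_p$, and the upper bound is attained;
- (b) $|\langle a_i,y-Y_p\rangle|<\theta_p$ for $i\notin S_{p+1}$.

Then DOMP, EDOMP and SWOMP all produce $S^{(p)}=S_p$ for $p\le N$. Moreover, $\|x-x^{(p)}\|>\|x\|/2$ whenever $p\le N$ and $\|Y_p\|^2\le\|y\|^2/2$.

*Proof.* If $S^{(p)}=S_p$, then $\gamma\|r^{(p)}\|_\infty=\theta_p$, and exactly the indices in $S_{p+1}\setminus S_p$ reach this threshold. Since $|S_{p+1}|\le k$, the first claim follows by induction. For the second,

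$$\|x-x^{(p)}\|^2\ge\|y-Y_p\|^2/1.2\ge\|y\|^2/2.4\ge\|x\|^2/3.\qquad\square$$

We build $y$ one column at a time. A *state* is a pair $(T,Z)$ with $Z\in\operatorname{span}\{a_i:i\in T\}$, and the initial state is $(\emptyset,0)$. To *append $b\notin T$ with coefficient $\alpha$* is to replace the state by

$$(T+b,\ Z+\alpha a_b^T).$$

This preserves $P_SZ$ for $S\subseteq T$ and $\langle a_i,Z\rangle$ for $i\in T$. It increases $\|Z\|^2$ by $\alpha^2\|a_b^T\|^2$. Given a vector $Y$, the coefficient

$$\alpha=\frac{u-\langle a_b,Z-Y\rangle}{\|a_b^T\|^2}\tag{1}$$

makes $\langle a_b,Z-Y\rangle=u$ in the new state. We then say that $b$ is appended *with value $u$ relative to $Y$*.

## III. Iteration bounds for Gaussian matrices

### A. Main result for Gaussian matrices

**Theorem 3.1.** Let $A$ be an $m\times n$ Gaussian matrix with $n\ge k^2$ and $m\ge Ck\log n$. With probability at least $1-C/n$, the following holds for all $\varepsilon\in(0,1/2]$:

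$$c\,k\sqrt{\frac{\log n}{m}}\ \le\ I_\varepsilon(A)\ \le\ C\left(1+k\sqrt{\frac{\log n}{m}}\right)+\frac{\log(\sqrt k/\varepsilon)}{\log(1/\gamma)}.\tag{2}$$

The lower bound also holds for EDOMP and SWOMP.

**Remark 3.2.** The two sides have the same order whenever $k\sqrt{(\log n)/m}\ge\log(k/\varepsilon)$. In that range,

$$m\,I_\varepsilon(A)^2\asymp k^2\log n.$$

In particular, $I_\varepsilon(A)\asymp\sqrt k$ if $m$ is a fixed large multiple of $k\log n$ and $e^{-\sqrt k}\le\varepsilon\le1/2$. The slow data depend on $A$, so there is no conflict with the experiments in [1].

In the proof we may assume that $n$ exceeds a constant depending on $\gamma$. Put $K=\lceil37k/\gamma^2\rceil$. A Gaussian matrix has $\delta_K\le1/5$ with probability at least $1-1/n$ once $m\ge CK\log n$ [14, Theorem 9.2].

### B. Proof of the upper bound

Write $t_p=\|r^{(p)}\|_\infty$, $s_p=|\Theta^{(p)}|$, and

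$$R_p=\|y-Ax^{(p)}\|^2=\langle r^{(p)},x\rangle.$$

The first lemma is an analogue of the results in [5]–[7]. We include a proof because DOMP selects blocks of varying size.

**Lemma 3.3.** If $\delta_K\le1/5$ and $x$ is $k$-sparse, then DOMP terminates at $x$ after selecting at most $36k/\gamma^2$ indices.

*Proof.* Suppose that $|S^{(q)}|\le36k/\gamma^2$ and $t_q>0$. We show that $S^{(q+1)}$ obeys the same bound. All supports below have size at most $K$. By Lemma 2.1(ii),

$$s_p\le\frac{1.2}{\gamma^2}\cdot\frac{R_p-R_{p+1}}{t_p^2}\qquad(p\le q).\tag{3}$$

For $\tau\ge t_p$, write $x=x'+x''$, where $x'$ contains the entries of magnitude greater than $5\tau/2$. Then

$$\langle r^{(p)},x'\rangle\le\tau\sum_{i\notin S^{(p)}}|x_i'|\le\tfrac25\|x-x^{(p)}\|^2\le\tfrac12R_p.$$

Also $\langle r^{(p)},x''\rangle\le\sqrt{1.2R_p}\,\|x''\|$. Adding these inequalities gives

$$R_p\le F(\tau):=4.8\sum_{i:\,|x_i|\le5\tau/2}x_i^2.$$

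Since $R_p$ is nonincreasing, the sum of $R_p-R_{p+1}$ over those $p\le q$ with $t_p\le\tau$ is at most $F(\tau)$. Using $t^{-2}=\int_t^\infty2\tau^{-3}d\tau$, we obtain

$$\sum_{p\le q}\frac{R_p-R_{p+1}}{t_p^2}\le\int_0^\infty\frac{2F(\tau)}{\tau^3}\,d\tau\le4.8\cdot\frac{25}{4}\,k=30k.$$

Together with (3), this gives $|S^{(q+1)}|\le36k/\gamma^2$.

Every iteration adds an index, so the algorithm terminates. At termination $R_p=\langle r^{(p)},x\rangle=0$, and $\delta_K<1$ gives $x^{(p)}=x$. $\square$

A *marked chain* consists of disjoint nonempty index sets $B_0,\dots,B_q$ of total size at most $K$, together with indices $j_p\in B_p$. For such a chain, put

$$S_p=\bigcup_{l<p}B_l,\qquad w_p=\|(P_{S_{p+1}}-P_{S_p})a_{j_{p+1}}\|\quad(p<q).$$

**Lemma 3.4.** With probability at least $1-1/n$, every marked chain satisfies $\sum_{p<q}w_p^2\le20K(\log n)/m$.

*Proof.* Fix a chain. The columns indexed by $S_{p+1}$ determine $w_0,\dots,w_{p-1}$ and are independent of $a_{j_{p+1}}$. Given these columns, $mw_p^2$ is chi-squared with at most $|B_p|$ degrees of freedom. Successive conditioning gives

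$$\mathbb E\exp\Big(\frac m4\sum_{p<q}w_p^2\Big)\le2^{K/2}.$$

Hence this chain violates the bound with probability at most $2^{K/2}n^{-5K}$.

To encode a chain, list its blocks in order with the marked index first, and flag the start of each block. There are thus at most $\sum_{l=1}^K(2n)^l\le(4n)^K$ chains. A union bound completes the proof. $\square$

***Proof of the upper bound in Theorem 3.1.*** Assume $\delta_K\le1/5$ and the conclusion of Lemma 3.4. Let $x$ be $k$-sparse and suppose that $t_q>0$. Take $B_p=\Theta^{(p)}$ for $p\le q$, and mark an index $j_p\in B_p$ with $|r^{(p)}_{j_p}|=t_p$. This is a marked chain by Lemma 3.3.

Set $\gamma_p=\gamma$ if $s_p<k$, and $\gamma_p=1$ otherwise. The second case occurs at most $36/\gamma^2$ times. In both cases, $|r_i^{(p)}|\le\gamma_pt_p$ for every $i\notin\Theta^{(p)}$.

The vector $d_p=(P_{S_{p+1}}-P_{S_p})y$ satisfies $r^{(p+1)}=r^{(p)}-A^Td_p$, and Lemma 2.1(ii) gives $\|d_p\|\le2\sqrt{s_p}\,t_p$. Evaluating at $j_{p+1}$ yields

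$$t_{p+1}\le\gamma_pt_p+w_p\|d_p\|\le\gamma_pt_p\exp\big(2\sqrt{s_p}\,w_p/\gamma\big).$$

By the Cauchy–Schwarz inequality, $\sum_{p<q}\sqrt{s_p}\,w_p\le K\sqrt{20(\log n)/m}$. Therefore

$$t_q\le\gamma^{q-p_0}t_0,\qquad p_0=C\big(1+k\sqrt{(\log n)/m}\big).$$

Finally, $t_0\le1.2\|x\|$, and

$$0.8\|x-x^{(q)}\|^2\le R_q=\sum_{i\notin S^{(q)}}r_i^{(q)}x_i\le\sqrt k\,t_q\|x-x^{(q)}\|.$$

Thus $\|x-x^{(q)}\|\le1.5\sqrt k\,\gamma^{q-p_0}\|x\|$. This also holds when $t_q=0$, by Lemma 3.3, and it implies the upper bound in (2). $\square$

### C. Proof of the lower bound

Put

$$\eta=\frac12\sqrt{\frac{\log n}{m}},\qquad M=\Big\lceil\frac8{\gamma\eta}\Big\rceil,\qquad N=\Big\lfloor\frac{k-1}{M+1}\Big\rfloor.$$

The hypothesis on $m$ ensures $\eta\le\gamma/144$. Hence $M\le9/(\gamma\eta)$ and $8\eta^2M\le1/2$. If $N=0$, the claim follows from $I_\varepsilon(A)\ge1$. Otherwise $N\ge ck\eta$, and we construct a run with all $\theta_p=1$.

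*Step 1: The construction.* Call a vector $a$ *typical* for the state $(T,Z)$ if

$$\tfrac12\le\|a^T\|^2\le2,\qquad|\langle a,Z\rangle|\le\tfrac18,\qquad|\langle a,Y_q\rangle|\le\tfrac18$$

for all $Y_q$ defined so far. Here $a^T=a-P_Ta$.

Fix $k$ disjoint groups of $\lfloor n/k\rfloor$ columns. Each leader and each follower comes from a new group. A leader is the first column of its group, and the construction fails if that column is not typical when drawn.

Set $S_0=\emptyset$ and $Y_0=0$. Draw a leader $j_0$ and append it with value $1/\gamma$ relative to $Y_0$.

In stage $p=0,\dots,N-1$, first draw the next leader $j=j_{p+1}$ without appending it. Then append followers with value $1$ relative to $Y_p$ until

$$h:=-\langle a_j,Z-Y_p\rangle\ge1/\gamma.$$

Each follower is the first column $a$ of its group that is typical and satisfies

$$\langle a,Y_p-Y_q\rangle<0\quad\text{for all }q<p,\tag{4}$$

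$$\eta\le-\langle a,a_j^T\rangle/\|a_j^T\|\le2\eta.\tag{5}$$

The construction fails if the group contains no such column. Once $h\ge1/\gamma$, set $S_{p+1}=T$ and $Y_{p+1}=Z$, and append $j$ with value $1/\gamma$ relative to $Y_{p+1}$. Let $y$ be the final $Z$.

*Step 2: The length of a stage.* At the start of a stage, $|h|\le1/4$. By (1), the coefficient of each follower lies in $[3/8,5/2]$. By (5), appending a follower $b$ gives

$$\|a_j^{T+b}\|^2=\|a_j^T\|^2-\frac{\langle a_b,a_j^T\rangle^2}{\|a_b^T\|^2}\ge(1-8\eta^2)\|a_j^T\|^2.$$

Thus $\|a_j^T\|^2\in[1/4,2]$ throughout the first $M$ steps. Each of these steps increases $h$ by $-\alpha\langle a_b,a_j^T\rangle\in[\eta/6,8\eta]$. The stage therefore uses between $M/100$ and $M$ followers, and it ends with

$$1/\gamma\le h\le1/\gamma+8\eta.\tag{6}$$

At most $1+N(M+1)\le k$ groups are used. A follower increases $\|Z\|^2$ by an amount in $[1/4,4]$, and a leader increases it by at most $4/\gamma^2$. Consequently,

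$$\|Z\|^2\le\frac{4k}{\gamma^2},\qquad\frac M{400}\le\|Y_{p+1}-Y_p\|^2\le\frac{8M}{\gamma^2}.\tag{7}$$

The vectors $Y_{p+1}-Y_p$ are mutually orthogonal.

*Step 3: The probability of success.* Condition on the construction so far, and let $a$ be a column of a new group. By (7), Gaussian and chi-squared tail bounds, and $m\ge Ck\log n$, this column is typical except with probability $n^{-3}$.

The variables $\sqrt m\langle a,Y_p-Y_q\rangle$, $q<p$, are distributed as a standard Brownian motion at the times $\|Y_p-Y_q\|^2$. This representation was used for OMP by Fletcher and Rangan [15]. The times lie between $\tau_1=M/400$ and $\tau_2=8NM/\gamma^2$. By Lévy's arcsine law, Brownian motion is negative throughout $[\tau_1,\tau_2]$ with probability $\pi^{-1}\arcsin\sqrt{\tau_1/\tau_2}$. Hence (4) has probability at least $cN^{-1/2}\ge cn^{-1/4}$.

Event (5) has probability at least $cn^{-1/8}/\sqrt{\log n}$. It is independent of (4), because $a_j^T$ is orthogonal to every $Y_q$. A column therefore qualifies as a follower with probability at least $n^{-2/5}$. Each group has at least $\sqrt n-1$ columns, so the construction fails with probability at most

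$$k\big(n^{-3}+e^{-n^{1/10}/2}\big)\le1/n.$$

Now condition on the positions and values of all leaders and followers in a successful construction. These determine every state and every test. An uninspected column is still Gaussian. A rejected column is Gaussian conditioned on failing a test which, by (5), has success probability at most $1/2$. Its density is thus at most twice the Gaussian density. Except with probability $2n^{-2}$, all columns outside the final $T$ are therefore typical for the final state.

*Step 4: Verification of the run.* Appending preserves earlier values and projections. Thus $Y_p=P_{S_p}y$, and condition (a) of Lemma 2.2 holds. For (b), fix $q<N$ and $i\notin S_{q+1}$.

- If $i$ is a follower from stage $p>q$, then (4) and typicality give
$$\langle a_i,y-Y_q\rangle=1+\langle a_i,Y_p-Y_q\rangle\in[3/4,1).$$
- If $i=j_{p+1}$ with $p\ge q$, let $h$ be the final value in stage $p$. Then (6) gives
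$$|\langle a_i,y-Y_q\rangle|=|1/\gamma-h+\langle a_i,Y_p-Y_q\rangle|\le8\eta+1/4<1.$$
- If $i\notin T$, typicality gives $|\langle a_i,y-Y_q\rangle|\le1/4$.

By (7), $\|Y_p\|^2\le\|y\|^2/2$ for $p\le\gamma^2N/6400$. On the event $\delta_K\le1/5$, Lemma 2.2 now gives $I_\varepsilon(A)\ge cN\ge ck\eta$. This completes the proof of Theorem 3.1. $\square$

## IV. A lower bound for arbitrary matrices

### A. Main result for arbitrary matrices

**Theorem 4.1.** Let $A$ be any real $m\times n$ matrix with $m\ge3k$, $n\ge m^2$ and $\delta_{3k}\le\gamma/2000$. Put $\rho=n/\|A\|^2$. Then $k\le\rho\le2m$, and

$$I_{1/2}(A)\ge c\min\left\{\frac{k}{\sqrt m\,\log n},\ \Big(\frac{\rho}{\sqrt m\,\log n}\Big)^{1/2}\right\}.\tag{8}$$

The same bound holds for EDOMP and SWOMP.

**Corollary 4.2.** Under the assumptions of Theorem 4.1,

$$m\,I_{1/2}(A)^4\ge\frac{ck^2}{\log^2n}.$$

If in addition $\|A\|^2\le2n/m$ and $m\ge k^{4/3}$, then

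$$m\,I_{1/2}(A)^2\ge\frac{ck^2}{\log^2n}.$$

*Proof.* For the first bound, use $\rho\ge k$ and $I_{1/2}(A)\ge1$. Under the additional assumptions, $\rho\ge m/2$ and $\log n\ge2$, so the minimum in (8) is its first term. $\square$

**Remark 4.3.** The norm condition holds whenever the columns of $A$ form a tight frame. Thus, in the common range of Corollary 4.2 and Theorem 3.1, a tight frame can improve on the Gaussian iteration count by at most a power of $\log n$.

Next let $n=k^a$ for a fixed integer $a\ge4$. Any sequence of matrices with $\delta_{3k}\le\gamma/2000$ and $I_{1/2}(A)=k^{o(1)}$ must have $m\ge k^{2-o(1)}$, since Corollary 4.2 applies whenever $m\le k^2$. Conversely, Gaussian matrices with $m=k^2$ give $I_{1/2}(A)=O(\log k)$. The exponent $2$ is therefore exact.

### B. Proof of the main result

The independence of Gaussian columns is no longer available. We use a null vector with one dominant entry instead.

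**Lemma 4.4.** If $|U|\ge2m$, there exist $j\in U$ and $v$ supported in $U\setminus\{j\}$ such that

$$a_j+Av=0,\qquad\|v\|^2\le2m/|U|,\qquad\|v\|_1\le\sqrt{2m}.$$

*Proof.* Let $\Pi$ be the orthogonal projector onto the null vectors of $A$ supported in $U$. Its trace is at least $|U|-m$, so $\Pi_{jj}\ge1-m/|U|$ for some $j\in U$. Take $v=\Pi e_j/\Pi_{jj}-e_j$. Then $v_j=0$ and $\|v\|^2=1/\Pi_{jj}-1\le2m/|U|$. The last bound follows from the Cauchy–Schwarz inequality. $\square$

Followers will be sampled with probabilities comparable to $|v_b|$, as in Maurey's empirical method [16]. We adjust these probabilities at every step so that the increments of $Z$ have mean zero despite the changing projections.

***Proof of Theorem 4.1.*** Put $\delta=\gamma/2000$. Splitting the columns into groups of size at most $3k$ gives $\|A\|^2\le(1+\delta)\lceil n/(3k)\rceil\le n/k$. Taking the trace of $AA^T$ gives $\|A\|^2\ge(1-\delta)n/m$. Hence $k\le\rho\le2m$.

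Let $c_0>0$ be sufficiently small in terms of $\gamma$. The constants $C$ below do not depend on $c_0$. Let $N$ be the integer part of $c_0$ times the minimum in (8). We may assume $N\ge1$. Set

$$\Lambda=3\sqrt m,\qquad M=\lceil4\Lambda/\gamma\rceil,\qquad\theta_p=2-p/N\quad(0\le p\le N).$$

The definition of $N$ and the inequalities $3k\le m\le\sqrt n$ give

$$N\le c_0m^{1/4}\le c_0n^{1/8},\qquad N\log n\le c_0\sqrt k,\qquad NM\le\frac{Cc_0k}{\log n}.\tag{9}$$

In particular, $m$ and $n$ are large when $c_0$ is small. The matrix $A$ is fixed, and all randomness below belongs to the construction.

*Step 1: The construction.* Set $S_0=\emptyset$ and $Y_0=0$. Append any index $j_0$ with value $\theta_0/\gamma$ relative to $Y_0$. Stage $p=0,\dots,N-1$ starts from a state satisfying

$$T=S_p+j_p,\qquad Y_p=P_{S_p}Z,\qquad Z-Y_p=\frac{\theta_p}{\gamma}\,\frac{a_{j_p}^{S_p}}{\|a_{j_p}^{S_p}\|^2}.\tag{10}$$

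It consists of three operations.

**S1.** Apply Lemma 4.4 to
$$U=\{i\notin T:\ |\langle a_i,Y_p-Y_q\rangle|<(p-q)/N\ \text{ for all }q<p\}$$
to obtain $j=j_{p+1}$ and $v$. Append $j$ with coefficient zero. For the rest of the stage, write $S=T\setminus\{j\}$ and $h=\langle a_j,Z-P_SZ\rangle$.

**S2.** Repeat the following random step until $h\ge\theta_{p+1}/\gamma$. For each $b\notin T$ with $v_b\ne0$, let $\alpha_b$ be the coefficient that gives $b$ the value $\theta_p\operatorname{sgn}(v_b)$ relative to $Y_p$. Choose $b$ with probability
$$\pi_b=\frac{v_b}{\Lambda\alpha_b}$$
and append it as a follower with coefficient $\alpha_b$. With the remaining probability, do nothing.

**S3.** Set $S_{p+1}=S$ and $Y_{p+1}=P_SZ$. Subtract $(h-\theta_{p+1}/\gamma)\,a_j^S/\|a_j^S\|^2$ from $Z$. This preserves $P_SZ$ and establishes (10) for $p+1$.

After the last stage, perform $NM$ *padding steps*. Each appends a uniformly random index outside $T$ with coefficient $\pm1/2$, the sign being chosen by a fair coin. Let $y$ be the final $Z$.

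We abort as soon as one of the following events occurs.

- **E1:** $|\langle a_i,Z\rangle|>1/16$ for some $i\notin T$.
- **E2:** A follower $b$ with $|g_b|>1/N$ is chosen, where $g_b=\langle a_j,a_b^S\rangle$.
- **E3:** Operation S2 is unfinished after $M$ steps of a stage.

By (9), at most $1+N(M+1)+NM\le k$ indices are ever appended, so Lemma 2.1 applies throughout.

*Step 2: The construction is well defined until it is aborted.* For a completed stage $l$, Lemma 2.1(ii) gives $\|Y_{l+1}-Y_l\|^2\le C\sqrt m$. These differences are orthogonal, so

$$\|Y_p-Y_q\|^2\le C(p-q)\sqrt m.\tag{11}$$

The number of indices violating one of the inequalities that define $U$ is therefore at most

$$\sum_{q<p}\frac{N^2\|A\|^2\|Y_p-Y_q\|^2}{(p-q)^2}\le\frac{CnN^2\sqrt m\,\log n}{\rho}\le Cc_0^2n\le\frac n4.$$

Since $|T|\le n/4$, we have $|U|\ge n/2\ge2m$. Thus Lemma 4.4 applies and gives $\|v\|\le2\sqrt{m/n}$.

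The absence of E1, together with (10) and Lemma 2.1, implies

$$|\langle a_i,Y_p\rangle|\le\frac1{16}+\frac{2\delta}{\gamma(1-\delta)}\le\frac18\qquad(i\notin S_p+j_p).\tag{12}$$

By (1), $\alpha_b$ therefore has the sign of $v_b$, and $1/2\le|\alpha_b|\le3$. It follows that

$$0\le\pi_b\le\frac{2|v_b|}{\Lambda}\le\frac2{\sqrt n},\qquad\sum_b\pi_b\le\frac{2\sqrt{2m}}{3\sqrt m}<1.\tag{13}$$

In a padding step, each index also has probability at most $2/\sqrt n$.

*Step 3: The probabilities of E2 and E3.* Since $1/N\ge\delta/\sqrt k$, Lemma 2.1(iii) shows that at most $N^2$ indices have $|g_b|>1/N$. By (13) and the Cauchy–Schwarz inequality, their total probability in one step is at most $2N\|v\|/\Lambda\le2N/\sqrt n$. Hence

$$\mathbb P(\mathrm{E2})\le2N^2M/\sqrt n\le Cc_0^2.$$

Project the identity $a_j+Av=0$ away from the columns in $S$, and then away from those in $T$. This gives

$$\sum_{b\notin T}v_bg_b=-\|a_j^S\|^2,\qquad\sum_{b\notin T}v_ba_b^T=0.\tag{14}$$

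Let $\beta$ be the coefficient of $a_j$ in the expansion of $Z$ in the columns indexed by $T$. Then $h=\beta\|a_j^S\|^2$, and $\beta=0$ at the start of S2. Since $a_b^T=a_b^S-g_ba_j^S/\|a_j^S\|^2$, appending $b$ changes $\beta$ by

$$\Delta\beta=-\alpha_bg_b/\|a_j^S\|^2.$$

By (14), its conditional mean is $1/\Lambda$. By (13) and Lemma 2.1(iii), its conditional second moment is at most

$$10\sum_b\pi_bg_b^2\le10\delta^2\Big(\frac1k+\frac2{\sqrt n}\Big)\le\frac1k.$$

If $l$ counts the steps of S2, then $\beta-l/\Lambda$, stopped at completion or abortion, is a martingale with second moment at most $M/k$. On E3 we have $\beta<3/\gamma$ and $M/\Lambda\ge4/\gamma$, so this martingale is below $-1$. Chebyshev's inequality, summed over the stages, gives

$$\mathbb P(\mathrm{E3})\le NM/k\le Cc_0.$$

We also need to bound the correction in S3. After the last step of S2, $\beta$ is positive, and $\|a_j^S\|$ has not increased. That step therefore raises $h$ by at most $|\alpha_bg_b|$. In the absence of E2,

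$$0\le h-\theta_{p+1}/\gamma\le3\min\{\delta,1/N\}.\tag{15}$$

*Step 4: The probability of E1.* Fix $i$. For each random step, let $\xi$ be the change in $\langle a_i,Z\rangle$ if $i$ is still outside $T$ after the step. Let $\xi=0$ otherwise, and also after abortion. Then $|\xi|\le3\delta$.

In S2, the second identity in (14) shows that $Z$ has increments of conditional mean zero. The definition of $\xi$ omits only the term $b=i$, so the conditional mean of $\xi$ has magnitude at most $7/\sqrt n$. In a padding step the conditional mean is zero.

Put $\lambda=64\log n$. We use $e^u\le1+u+u^2e^{|u|}$ and divide the possible indices $b\ne i$ into two classes.

- If $|\langle a_i,a_b^T\rangle|\le\delta/\sqrt k$, then $\xi^2\le9\delta^2/k$, and $\lambda|\xi|\le1$ by (9).
- The remaining indices contribute at most $18\delta^2/\sqrt n$ to the second moment of $\xi$, by Lemma 2.1(iii). For them, $e^{\lambda|\xi|}\le n^{192\delta}\le n^{1/10}$.

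Conditionally on the past, we obtain

$$\mathbb Ee^{\pm\lambda\xi}\le e^\kappa,\qquad\kappa=C(\log n)^2\big(k^{-1}+n^{-2/5}\big).$$

There are at most $2NM$ random steps. By (9), $NM\le Cc_0n^{3/8}$, and so

$$2NM\kappa\le Cc_0\big(\log n+n^{-1/40}\log^2n\big)\le\tfrac12\log n.$$

Let $X_l$ be the sum of the first $l$ values of $\xi$. The maximal inequality for the nonnegative supermartingales $\exp(\pm\lambda X_l-l\kappa)$ gives

$$\mathbb P\big(\max_l|X_l|\ge1/32\big)\le2e^{-\lambda/32}\sqrt n=2n^{-3/2}.$$

While $i\notin T$, the only other contributions to $\langle a_i,Z\rangle$ come from $j_0$ and from S3. By (15), their total magnitude is at most

$$\frac{2\delta}{\gamma(1-\delta)}+N\cdot\frac3N\cdot\frac{\delta}{1-\delta}<\frac1{32}.$$

A union bound over $i$ gives $\mathbb P(\mathrm{E1})\le2/\sqrt n$. For small $c_0$, the three probabilities sum to less than one. We fix an outcome in which the construction is not aborted.

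*Step 5: Verification of the run.* We have $Y_p=P_{S_p}y$. Relative to $Y_p$, the leader $j_p$ has value $\theta_p/\gamma$ and the followers of stage $p$ have values $\pm\theta_p$. Thus condition (a) of Lemma 2.2 holds.

For (b), fix $q<N$ and $i\notin S_{q+1}$. If $i$ is a follower from stage $p>q$, then it belonged to the set $U$ of that stage, so

$$|\langle a_i,y-Y_q\rangle|<\theta_p+\frac{p-q}N=\theta_q.$$

Otherwise $|\langle a_i,y\rangle|$ is at most

- $1/16$ if $i$ was never appended;
- $1/16+3\delta$ if $i$ is a leader, by (15);
- $1/16+(1+\delta)/2$ if $i$ was appended during padding.

With (12), each case gives $|\langle a_i,y-Y_q\rangle|\le3/4<\theta_q$.

Finally, the padding steps give $\|y\|^2\ge(1-\delta)NM/4\ge N\sqrt m$, whereas $\|Y_p\|^2\le Cp\sqrt m$ by (11). Lemma 2.2 shows that the relative error exceeds $1/2$ for all $p\le cN$. This proves (8). $\square$

## V. Conclusions and future work

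On Gaussian matrices with $m\asymp k\log n$ rows, DOMP halves the error for all $k$-sparse data in $\Theta(\sqrt k)$ iterations. It is thus uniformly faster than OMP, but it does not have the constant contraction per iteration of subspace pursuit and CoSaMP. Under the assumptions of Theorem 4.1 and for polynomially large $n$, no choice of matrix closes this gap with fewer than $k^{2-o(1)}$ measurements.

The full trade-off for arbitrary matrices remains open. Up to logarithms, our general lower bound on the iteration count is $(k^2/m)^{1/4}$, while the Gaussian count is $(k^2/m)^{1/2}$. We have closed this gap for nearly tight frames with $m\ge k^{4/3}$, but not in general. It would also be useful to relax the conditions $n\ge k^2$ and $n\ge m^2$, and to extend the upper bound to EDOMP and to noisy measurements.
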